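# Which Tasks Should Agents Build Tools From? Tight Competitive Ratios under Reciprocal Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A tool built for one task often serves others, and how far it transfers depends on the task it was built from. We study how an agent should choose these tasks when it knows neither the demand nor the behavior of its generator. In our model, $T$ tasks arrive i.i.d., a patch costs $1$, and a build from the current task costs $b$ and returns a fresh random tool. The scope of an admitted tool can be tested exactly at no cost. Transfer is *$\gamma$-reciprocal* if a tool built from $x$ covers $y$ at most $\gamma$ times as often as a tool built from $y$ covers $x$. For $1\le b\le\sqrt T$, we prove that the optimal competitive ratio against the best causal policy that knows the demand and the generator is
$$\Theta\big(g\log(e\sqrt T/g)\big),\qquad g=\min\{\gamma^2,\sqrt T\}.$$
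This is $\Theta(\log T)$ for symmetric transfer and $\Theta(\sqrt T)$ for unrestricted transfer, with no dependence on the number of possible tasks. Our controller favors building from tasks that its library *already covers*. Such builds are necessary: a policy that builds only from uncovered tasks has ratio $\Omega(T/b)$ even for deterministic symmetric transfer, the same order as never building.

## 1 Introduction

Agents can keep the programs they write and apply them to later tasks (Cai et al., 2024; Wang et al., 2023). Xu et al. (2026a) treat this as an investment problem in which each task can be patched, served by an existing tool, or used to trigger a costly build that may fail. They find the exact optimal policy when parameters are known and each tool serves a single task type. Their executable benchmark has neither property: demand and quality must be learned, and tools transfer between coding patterns. Their optimality theorem does not extend to that setting.

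Transfer adds a second question to the question of timing. Consider a migration tool for a renamed function. A tool generated from a simple call may handle only simple calls. One generated from a client that mixes aliases and keyword arguments may handle most of the code base. The second client is the better investment, even if the library can already repair it. The agent must therefore decide *which tasks to build from*.

This decision is hard because a build reveals the quality of only one trigger, and tasks need not ever repeat. Good triggers may be rare, and each is available only when it arrives. Online covering algorithms are told which sets contain each request. An agent is not told which unbuilt tools would have solved its current task.

We show that reciprocity supplies this information. If transfer runs in both directions, a tool built from an unsolved task tends to cover the tasks whose own tools would have solved it. One build then gives evidence about every other trigger at once.

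**Summary of Contributions.** We work with i.i.d. demand, uniform costs, fresh builds, and free and exact scope tests. Tools may overlap arbitrarily, and no partition of tasks into types is needed.

**(1) Probe-and-Promote.** We give a controller that costs $O(\gamma^2\log T)$ times the known-parameter optimum whenever transfer is $\gamma$-reciprocal and $1\le b\le T$. It needs only $T$ and $b$ as inputs.

**(2) The optimal competitive ratio.** For $1\le b\le\sqrt T$, we determine the best possible ratio up to absolute constants for every $\gamma\in[1,\infty]$. The lower bound holds even when demand is known.

**(3) The cost of a scope gate.** A gate forbids building from covered tasks. We prove that gated policies have ratio $\Omega(T/b)$ even for $\gamma=1$. For constant $b$, removing the gate improves the optimal ratio from linear in $T$ to logarithmic.

Section 3 defines the problem, Section 4 describes the controller, and Section 5 states the results. Appendix A contains the proofs.

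## 2 Related Work

**Tool acquisition.** Our patch, reuse and build actions come from Xu et al. (2026a), as does the distinction between current success and admission. Their controller, Demand-Sensitive Acquisition (DSA), combines a posterior-mean score with a scope gate. Xu et al. (2026b) prove regret bounds for costly generation when the loss from reuse is an unknown quadratic function of an embedding. We assume no geometry and allow random tools, but we require observable scopes. Wang and Xu (2026) evaluate online tool allocation empirically.

**Online covering.** Multiplicative weights underlie the online set cover algorithm of Alon et al. (2003), and Grandoni et al. (2013) treat known i.i.d. demand. The closest technical precursor is LearnOrCover (Gupta et al., 2021), which is $O(\log mn)$-competitive for $m$ sets and $n$ elements in random order. We borrow its principle that each step makes progress either in the weights or in the coverage. Gupta et al. (2024) extend it to non-metric facility location and to capped coordinates. These algorithms see which sets contain each request and may buy any set at any time. Here that information must be paid for and is distorted, a set is available only when its trigger arrives, and its contents are random. The new ingredients are the use of scopes to evaluate other triggers, a potential that ties spending to uncovered demand, and the matching lower bounds.

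**Rent-or-buy and domination.** Buying with probability proportional to the current service cost is Meyerson's (2001) rule, which we use for probing. Borst and Venzin (2025) study online set cover with penalties. With deterministic symmetric transfer, a library that covers every task is a dominating set. Online versions of that problem are studied by Boyar et al. (2016) and Doron-Arad et al. (2026), who also prove a logarithmic lower bound for random order in their model.

## 3 Problem Setup

### 3.1 Problem Formulation

Tasks $X_1,\dots,X_T$ are drawn i.i.d. from a distribution $\mu$ on a countable set $\mathcal X$. The library starts empty. Each admitted tool has a *scope* $S\subseteq\mathcal X$, and a task is *covered* if it lies in the scope of some library tool. After seeing $X_t$, the agent has three actions.

1. **Patch** serves the task at cost $1$.
2. **Reuse** serves a covered task at cost $0$.
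3. **Build** generates one candidate from $X_t$, called the *trigger*, at cost $b$, where $1\le b\le T$. The trigger may be covered or uncovered.

### 3.2 Key Quantities

**Definition 1 (Build outcome and transfer).** *A build from $x$ returns a fresh independent pair $(G,S)$ whose law depends only on $x$. The bit $G$ records whether the candidate serves the current task. A rejected candidate has $S=\varnothing$. An admitted candidate has $G=1$ and $x\in S$. If $G=0$, the task is then served by reuse or patch. The transfer kernel is*
$$K(x,y):=\Pr(y\in S\mid\text{build from }x).$$

An *instance* consists of $\mu$ and the laws of the build outcomes.

**Definition 2 (Competitive ratio).** *Let $J_T(\pi)$ be the expected total cost of a causal policy $\pi$. Let $J_T^*$ be its minimum over causal policies that know the instance. The competitive ratio of $\pi$ on a class of instances is the supremum of $J_T(\pi)/J_T^*$ over that class.*

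**Scope.** The agent can test membership in the scope of any admitted tool for free, and reuse within that scope always succeeds. Tools do not expire, and building does not change the generator. Costs are the same for all tasks. Logarithms are natural.

## 4 Method

### 4.1 Controller Overview

Probe-and-Promote (PP) assigns each task $z$ a build probability $f(z)$ and builds for two reasons.

- A *probe* is a build from an uncovered task, made with probability $1/b$. Every task in the resulting scope is *promoted*: its build probability doubles, up to a cap of $1$.
- An *investment* is a build from the arriving task $x$, made with probability $f(x)$ whether or not $x$ is covered. Each investment slightly lowers all build probabilities.

The function $f$ is never stored. To evaluate $f(x)$, the agent replays the updates made so far, using one scope test per probe.

### 4.2 Stages

PP guesses the scale of the optimal cost and doubles the guess when a budget runs out. The *charge* of a stage is $b$ per build plus $1$ per task that is uncovered on arrival. It is an upper bound on the true cost. The library is kept across stages.

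> **Algorithm 1** Probe-and-Promote, $\mathrm{PP}(\theta)$
>
> **Require:** $T$, $b$, and a parameter $1\le\theta\le T^{1/4}$. Set $L=\log(1+2T/\theta^4)$.
>
> For stages $h=1,2,4,\dots$, stopping after period $T$:
> 1. *Warm-up.* Build from each of the next $\lceil\theta^2h\rceil$ tasks.
> 2. Set $f(z)=\theta^{-2}$ for all $z$, and set $\delta=1/(12\theta h)$.
> 3. *Main phase.* While the charge of the stage is at most $1000\,b\theta^2hL$:
>    - Observe $x$. If $x$ is uncovered, flag a probe with probability $1/b$.
>    - Independently, flag an investment with probability $f(x)$.
>    - If either flag is set, build once from $x$ and observe $(G,S)$.
>    - If an investment was flagged, set $f\leftarrow(1-\delta)f$.
>    - If a probe was flagged, set $f(z)\leftarrow\min\{1,2f(z)\}$ for all $z\in S$.
>    - If $x$ is not yet served, reuse if possible and patch otherwise.

## 5 Theory

### 5.1 Reciprocal-Transfer Model

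**Assumption 1 ($\gamma$-reciprocity).** *For a given $\gamma\ge1$, all tasks $x,y$ satisfy $K(x,y)\le\gamma K(y,x)$. We write $\gamma=\infty$ when no restriction is imposed.*

Three examples illustrate the assumption.

- *Separable tools.* If each tool serves only its own type, then $\gamma=1$ for any admission probabilities.
- *Generate and test.* Suppose a program is drawn from a fixed distribution and admitted if it is valid and solves the trigger. Then $K(x,y)$ is the probability of a valid program that solves both tasks, so $\gamma=1$. If prompting with $x$ multiplies the probability of each program that solves $x$ by a factor in $[1,\gamma]$, the generator is $\gamma$-reciprocal.
- *Similarity.* The assumption holds if $K(x,y)=q(x)s(x,y)$, where $s$ is any symmetric function and the admission probabilities $q(x)$ lie in $[1/\gamma,1]$.

Reciprocity does not make triggers equally good. Even with $\gamma=1$, one trigger may cover every task while most cover almost nothing.

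### 5.2 Optimal Competitive Ratio

Let $\mathcal R(T,b,\gamma)$ be the infimum of the competitive ratio on $\gamma$-reciprocal instances, over policies that know $T$, $b$ and $\gamma$.

**Theorem 1 (Optimal ratio).** *There are absolute constants $c,C>0$ such that the following holds. For all $T\ge1$, $1\le b\le\sqrt T$ and $\gamma\in[1,\infty]$, with $g=\min\{\gamma^2,\sqrt T\}$,*
$$c\,g\log\frac{e\sqrt T}{g}\;\le\;\mathcal R(T,b,\gamma)\;\le\;C\,g\log\frac{e\sqrt T}{g}.\tag{1}$$
*The lower bound holds even if the policy is told $\mu$, sees every scope in full, and has all its candidates admitted.*

The upper bound follows from the next theorem. We have not optimized its constant.

**Theorem 2 (Guarantees).** *Let $1\le b\le T$ and $C_0=6012$.*

1. *Under Assumption 1 with $\gamma^4\le T$, we have $J_T(\mathrm{PP}(\gamma))\le C_0\gamma^2\log(1+2T/\gamma^4)\,J_T^*$.*
2. *Under Assumption 1 with any finite $\gamma$, we have $J_T(\mathrm{PP}(1))\le C_0\gamma^2\log(1+2T)\,J_T^*$. This policy does not use $\gamma$.*
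3. *On every instance, building from the first $\lceil\sqrt T\rceil$ tasks and never again costs at most $5\sqrt T\,J_T^*$.*

**Why promotion finds good triggers.** Let $U$ be the set of uncovered tasks. A build from $z$ covers new demand of expected mass $\sum_{y\in U}\mu(y)K(z,y)$. The agent cannot observe this quantity. However, $z$ is promoted in the next period with probability $b^{-1}\sum_{y\in U}\mu(y)K(y,z)$, and reciprocity makes the two sums agree within a factor $\gamma$.

This has two consequences. First, the triggers used by the optimum are promoted for as long as they remain useful. Second, any expected rise in the agent's spending rate is matched by an expected fall in uncovered demand. PP therefore needs no estimate of $\mu$ or $K$.

**Interpretation.** Asymmetry enters twice. It can make an excellent trigger look $\gamma$ times worse than it is, and a mediocre trigger look $\gamma$ times better. The lower bound hides one excellent trigger among many mediocre ones in this way. Once $\gamma$ reaches $T^{1/4}$, reciprocity no longer improves the order of the worst-case ratio.

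### 5.3 Cost of a Scope Gate

Call a policy *gated* if it never builds from a covered task.

**Theorem 3 (Gated policies).** *Let $T\ge20$ and $1\le b\le T$. For every gated policy $\pi$, there is an instance with a deterministic generator and $\gamma=1$ on which*
$$J_T(\pi)\ge\frac{T}{64\,b}\,J_T^*.\tag{2}$$
*Never building has ratio at most $T/b$ on every instance.*

**Interpretation.** Under reciprocity, the evidence that a task is a good trigger is that earlier tools cover it. A gate closes on exactly those tasks. The theorem applies to DSA when all tasks belong to one family and declared scopes equal the sets $S$. It also applies to Meyerson's rule in our model. It does not contradict the experiments of Xu et al. (2026a), where each tool declares only the pattern it was built from.

### 5.4 Predictors, Graded Service, and Known Parameters

A transfer predictor can replace reciprocity, and tools need not be all-or-nothing.

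**Corollary 4.** *Variants of PP satisfy parts 1 and 2 of Theorem 2 when Assumption 1 is replaced by either of the following.*

*(a) The generator is arbitrary, and the agent has a predictor $\hat K:\mathcal X^2\to[0,1]$ with $K/\gamma\le\hat K\le\gamma K$.*

*(b) A tool built from $x$ serves each task $y$ at a freely observable cost $c_x(y)\in\{0,1/n,\dots,1\}$. Admitted tools have $c_x(x)=0$, rejected candidates have $c_x\equiv1$, and reuse pays the least cost in the library. For all $x,y$ and $\tau\in(0,1]$,*
$$\Pr(c_x(y)<\tau)\le\gamma\Pr(c_y(x)<\tau).$$

In particular, a known generator with unknown demand admits ratio $O(\log T)$, however asymmetric its transfer is. Conversely, knowing the whole instance does not remove the logarithm for an efficient agent.

**Proposition 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy that is given the instance and runs in time polynomial in $|\mathcal X|$ and $T$ has ratio $o(\log T)$. This holds already for deterministic generators with $\gamma=1$ and $b\le\sqrt T$.*

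## 6 Conclusion

For i.i.d. demand, observable scopes and $1\le b\le\sqrt T$, we determined the price of not knowing which tasks yield good tools. It rises from $\log T$ to $\sqrt T$ as transfer becomes less reciprocal. Attaining the logarithmic ratio requires building from tasks that the agent can already solve.

**Potential extensions.** We have not measured reciprocity for language-model generators. It is a real restriction, since a single pair with strictly one-way transfer gives $\gamma=\infty$. The proof needs only the demand-weighted comparison of Section 5.2 on the uncovered sets that actually arise, and that comparison could be tested. Costly scope tests, task-dependent build costs, and tools that improve the generator remain open.

## Appendix

**Appendix Roadmap.** Sections A.1–A.4 prove the upper bounds. Sections A.5 and A.6 prove the two information-theoretic lower bounds. Section A.7 proves the results of Section 5.4.

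## A Formal Model and Proofs

### A.1 Notation and Witness Sets

We prove the upper bounds in a slightly more general form. Suppose a probe from $y$ also returns a *witness set* $R\subseteq\mathcal X$, and that PP promotes the tasks in $R$. The triple $(G,S,R)$ is fresh, and its law depends only on $y$. Put $W(y,z):=\Pr(z\in R)$, and assume
$$K(z,y)/\gamma\le W(y,z)\le\gamma K(z,y)\qquad\text{for all }y,z.\tag{3}$$
Under Assumption 1, the choice $R=S$ satisfies (3). For $U\subseteq\mathcal X$, write
$$K(z,U):=\sum_{y\in U}\mu(y)K(z,y),\qquad W(U,z):=\sum_{y\in U}\mu(y)W(y,z).$$

An optimal policy exists by backward induction. Let $B:=J_T^*$ be its cost. We use two facts repeatedly.

- Every task that is uncovered on arrival costs at least $1$, because it is either patched or used as a trigger.
- We have $B\ge b$, because every run either builds or patches all $T\ge b$ tasks.

### A.2 A Certificate from the Optimal Policy

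**Lemma 6.** *Let $k\ge B/b$. There are functions $0\le\nu_1\le\dots\le\nu_T=:\nu$ on $\mathcal X$, with $\sum_z\nu(z)\le k$ and $\nu_s\le s\mu$, such that for all $U\subseteq\mathcal X$ and $1\le s\le T$,*
$$\mu(U)\le\frac{kb}{s}+\sum_z\nu_s(z)K(z,U).\tag{4}$$
*Moreover, after any history, building from the next $s\le T$ tasks leaves expected uncovered mass at most $kb/s$.*

*Proof.* Let $\nu_s(z)$ be the expected number of builds from $z$ that the optimal policy makes in periods $1,\dots,s$. A build from $z$ requires an arrival of $z$, so $\nu_s\le s\mu$. Each build costs $b$, so $\sum_z\nu(z)\le B/b\le k$.

Let $r_s$ be the expected uncovered mass of this policy after period $s$, with $r_0=1$. The task in period $s+1$ is uncovered with probability $r_s$, and $r_s$ is nonincreasing. Hence $B\ge r_0+\dots+r_{s-1}\ge s\,r_s$.

Fix $U$. Each outcome is independent of the decision to request it. A union bound over builds therefore shows that the expected mass of $U$ covered after period $s$ is at most $\sum_z\nu_s(z)K(z,U)$. That mass is also at least $\mu(U)-r_s$. This proves (4).

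For the last claim, simulate the first $s$ periods of the optimal policy on the next $s$ tasks, starting from an empty library. Whenever it builds, give it the agent's outcome from that period. The simulation has the correct law, and its library is contained in the agent's. ∎

### A.3 Analysis of One Main Phase

Consider the main phase run for exactly $T$ fresh periods with no budget. It starts from a possibly random library and a constant function $f\equiv\phi\in(0,1]$, and it uses a decay $\delta\in(0,1/2]$. Let $U_t$ and $f_t$ be the uncovered set and the build probabilities at the start of its $t$-th period. Define
$$v_t:=\frac{\mu(U_t)}b,\qquad F_t:=\sum_z\mu(z)f_t(z),\qquad V:=\mathbb E\sum_{t=1}^Tv_t,\qquad N:=\mathbb E\sum_{t=1}^TF_t.$$
Thus $v_t$ and $F_t$ are the conditional probabilities of a probe and of an investment. The expected number of uncovered arrivals is $bV$, and the expected number of builds is at most $V+N$. So
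$$\mathbb E[\text{charge of the main phase}]\le b(2V+N).\tag{5}$$

**Lemma 7.** *Assume (3). Let $k\ge B/b$, $\varepsilon\ge k/T$, $\lambda\ge1$ and $\Lambda\ge\log\big(1+(\phi+\mathbb Ev_1)/\varepsilon\big)$. Then*
$$N\le\frac\gamma\lambda(V+\varepsilon T)+\frac{2\lambda}\delta\Lambda,\tag{6}$$
$$V\le2\varepsilon T+3\gamma k\Big(\log\frac1\phi+2\delta N\Big)+18k\Lambda.\tag{7}$$

*Proof.* Write $\mathbb E_t$ for expectation given the history before period $t$, and put
$$\Gamma_t:=\frac1b\sum_z\mu(z)f_t(z)K(z,U_t).$$

*Step 1: two drift bounds.* An arriving task $z$ triggers a build with probability at least $f_t(z)$. Therefore
$$\mathbb E_t[v_{t+1}-v_t]\le-\Gamma_t.\tag{8}$$
The update rule gives
$$f_{t+1}(z)\le f_t(z)-\delta f_t(z)\mathbf 1\{\text{investment}\}+f_t(z)\mathbf 1\{\text{probe},\ z\in R\}.$$
The two events have conditional probabilities $F_t$ and $W(U_t,z)/b$. Average over $z\sim\mu$ and apply the upper bound in (3) to obtain
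$$\mathbb E_t[F_{t+1}-F_t]\le-\delta F_t^2+\gamma\Gamma_t.\tag{9}$$

*Step 2: investments.* Define the potential $H_t:=F_t+\gamma(v_t+\varepsilon)$. The terms $\Gamma_t$ in (8) and (9) cancel, so $\mathbb E_t[H_{t+1}-H_t]\le-\delta F_t^2$. Use $\log(y/x)\le(y-x)/x$, sum over $t$, and note that $H_{T+1}\ge\gamma\varepsilon$. With Jensen's inequality, this gives
$$\delta\,\mathbb E\sum_t\frac{F_t^2}{H_t}\le\mathbb E\log\frac{H_1}{\gamma\varepsilon}\le\Lambda.$$
If $F_t\ge(\gamma/\lambda)(v_t+\varepsilon)$, then $H_t\le2\lambda F_t$. So in all cases
$$F_t\le\frac\gamma\lambda(v_t+\varepsilon)+2\lambda\frac{F_t^2}{H_t}.$$
Summing over $t$ proves (6).

The same logarithmic argument applied to (8) gives
$$\mathbb E\sum_t\frac{\Gamma_t}{v_t+\varepsilon}\le\mathbb E\log\frac{v_1+\varepsilon}{\varepsilon}\le\Lambda.\tag{10}$$

*Step 3: promotions.* Let $D(z)$ count the periods in which $z$ is promoted and $f_t(z)\le1/2$. The cap does not bind in these periods. If $Q$ is the number of investments, then
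$$1\ge f_{T+1}(z)\ge\phi\,2^{D(z)}(1-\delta)^Q.$$
Since $\log(1-\delta)\ge-2\delta$, it follows that $D(z)\le\frac32(\log(1/\phi)+2\delta Q)$. Take $\nu$ from Lemma 6 and put
$$d_t:=\frac1b\sum_{z:\,f_t(z)\le1/2}\nu(z)W(U_t,z).$$
Because $\mathbb EQ=N$,
$$\mathbb E\sum_td_t=\sum_z\nu(z)\,\mathbb ED(z)\le\frac32k\Big(\log\frac1\phi+2\delta N\Big).\tag{11}$$

*Step 4: uncovered demand.* Suppose $v_t\ge2\varepsilon$, and let $s=\lceil2k/v_t\rceil$. Then $s\le T$ because $\varepsilon\ge k/T$. Also $s\le3k/v_t$ because $k\ge1\ge v_t$. Inequality (4) holds for every set and every $s$, so we may apply it pathwise to $U_t$:
$$\frac{v_t}2\le\frac1b\sum_z\nu_s(z)K(z,U_t).$$
Split this sum in two.

- Where $f_t(z)\le1/2$, use $\nu_s\le\nu$ and the lower bound in (3). These terms contribute at most $\gamma d_t$.
- Where $f_t(z)>1/2$, use $\nu_s(z)\le s\mu(z)\le2s\mu(z)f_t(z)$. These terms contribute at most $2s\Gamma_t\le6k\Gamma_t/v_t\le9k\Gamma_t/(v_t+\varepsilon)$.

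Including the case $v_t<2\varepsilon$, we conclude that
$$v_t\le2\varepsilon+2\gamma d_t+18k\frac{\Gamma_t}{v_t+\varepsilon}.$$
Sum over $t$ and apply (10) and (11). This proves (7). ∎

### A.4 Proof of the Upper Bounds

*Proof of Theorem 2.* Since $\theta^4\le T$, we have $L\ge1$. The warm-up of stage $h$ has charge at most $(b+1)\lceil\theta^2h\rceil\le4b\theta^2h$. If the warm-up exhausts the horizon, no later stage occurs. Otherwise, extending the main phase to $T$ periods and ignoring the budget can only increase the charge.

We show that, given any history before the stage, this extended charge has expectation at most $250\,b\theta^2hL$ once $h$ is large enough.

*Part 1.* Let $\theta=\gamma$ and $h\ge B/b$. Apply Lemma 7 with
$$k=h,\qquad\phi=\gamma^{-2},\qquad\delta=\frac1{12\gamma h},\qquad\varepsilon=\frac{\gamma^2h}T,\qquad\lambda=\gamma.$$
By Lemma 6, the warm-up ensures $\mathbb Ev_1\le\gamma^{-2}$, so we may take $\Lambda=L$. Since $\log(\gamma^2)\le\gamma$, inequalities (6) and (7) become
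$$N\le V+25\gamma^2hL,\qquad V\le23\gamma^2hL+N/2.$$
Both quantities are finite, so $N\le96\gamma^2hL$ and $V\le71\gamma^2hL$. By (5), the expected charge including the warm-up is at most $242\,b\gamma^2hL$.

*Part 2.* Let $\theta=1$ and $h\ge\gamma^2B/b$. Apply Lemma 7 with
$$k=B/b,\qquad\phi=1,\qquad\delta=\frac1{12h},\qquad\varepsilon=\frac kT,\qquad\lambda=1.$$
Since $v_1\le1$ and $k\ge1$, we may again take $\Lambda=L$. We obtain
$$V\le20kL+\frac N{2\gamma},\qquad N\le\gamma(V+k)+24hL.$$
Hence $N\le90hL$ and $V\le65hL$. The expected charge including the warm-up is at most $224\,bhL$.

*Summing the stages.* Let $h_0$ be the least power of two that meets the relevant condition on $h$. In both parts, $\theta^2h_0\le2\gamma^2B/b$. By Markov's inequality, each stage with $h\ge h_0$ exceeds its budget with conditional probability at most $1/4$. So stage $2^ih_0$ is reached with probability at most $4^{-i}$.

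The actual charge of stage $h$ is at most its budget plus $b+1$, which is at most $1002\,b\theta^2hL$. The expected total charge is therefore at most
$$1002\,b\theta^2L\Big(h_0+\sum_{i\ge0}4^{-i}2^ih_0\Big)=3006\,b\theta^2h_0L\le6012\,\gamma^2LB.$$

*Part 3.* Let $s=\lceil\sqrt T\rceil$. By Lemma 6 with $k=B/b$, the cost is at most $(b+1)s+TB/s$. Since $B\ge b\ge1$, this is at most $5\sqrt T\,B$. ∎

The upper bound in Theorem 1 follows. For $\gamma^2\le\sqrt T$, use part 1 and $\log(1+2T/g^2)\le2\log(e\sqrt T/g)$. For $\gamma^2>\sqrt T$, use part 3.

### A.5 Proof of the Lower Bound

**Lemma 8.** *Let $1\le a\le\gamma^2$ and $1\le b\le\sqrt T$, and suppose $Z:=\sqrt T/a\ge e^{10}$. Every policy has competitive ratio at least $(a\log Z)/160$ on $\gamma$-reciprocal instances.*

*Proof.* Set
$$\beta=\frac1{2a},\qquad\kappa=\frac{1-\beta}a,\qquad m=\Big\lfloor\frac{a\log Z}{10}\Big\rfloor,\qquad n=\lceil a\sqrt Z\rceil,\qquad u=\min\Big\{\frac12,\frac bn\Big\}.$$
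Then $\beta,\kappa\le1/2$ and $m\ge(a\log Z)/20$. Using $1-p\ge e^{-2p}$ for $0\le p\le1/2$, we also have
$$(1-\beta)^{-m}\le Z^{1/10},\qquad(1-\kappa)^m\ge Z^{-1/5}.\tag{12}$$

*The instances.* There are $100T^2$ *leaves*, which share probability $u$ equally, and $n$ *hubs*, which share probability $1-u$ equally. Every candidate is admitted. In instance $j\in\{1,\dots,n\}$, scopes are drawn as follows.

- A build from hub $j$ covers every task.
- A build from any other hub covers all hubs, and covers each leaf independently with probability $\kappa$.
- A build from a leaf covers that leaf. With probability $a^{-1/2}$, it also covers hub $j$ and includes each other hub independently with probability $1-\beta$.

The kernel is symmetric between two hubs and between two leaves. For a leaf $y$ and a hub $i\ne j$,
$$K(j,y)=1,\qquad K(y,j)=\frac1{\sqrt a},\qquad K(i,y)=\frac{1-\beta}a,\qquad K(y,i)=\frac{1-\beta}{\sqrt a}.$$
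Each instance is thus $\sqrt a$-reciprocal, and hence $\gamma$-reciprocal. All instances have the same demand.

*The optimum.* A policy that knows $j$ builds from the first hub to arrive and, if that was not hub $j$, from the first arrival of hub $j$. It patches only the leaves that arrive before hub $j$. Their expected number is at most $un/(1-u)\le2b$. So $J_T^*\le4b$.

*The policy is unlikely to find hub $j$.* Define a reference instance $0$ with no special hub. Every hub behaves as in the second rule, and the third rule includes every hub with probability $1-\beta$. Let $E_j$ be the event that one of the policy's first $m$ builds is from hub $j$.

Compare instances $j$ and $0$ up to the moment when the policy first decides to build from hub $j$. Arrivals and builds from other hubs have the same laws in both. Each outcome of a build from a leaf is at most $(1-\beta)^{-1}$ times as likely in instance $j$ as in instance $0$. On $E_j$ there are fewer than $m$ such outcomes before that moment. By (12),
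$$\Pr\nolimits_j(E_j)\le Z^{1/10}\Pr\nolimits_0(E_j).$$
Since $\sum_j\Pr_0(E_j)\le m$, some $j$ satisfies
$$\Pr\nolimits_j(E_j)\le\frac{mZ^{1/10}}n\le\frac{\log Z}{10\,Z^{2/5}}\le\frac1{10}.$$
Fix this $j$.

*Other builds leave many leaves uncovered.* Draw in advance, independently of the arrivals, the leaf sets $A_1,\dots,A_m$ to be returned by the first $m$ builds from hubs other than $j$. Let $Y$ count the arrivals of leaves outside $A_1\cup\dots\cup A_m$.

With probability at least $0.99$, no leaf arrives twice. On that event, $Y$ equals a variable $Y'\sim\mathrm{Bin}(T,u(1-\kappa)^m)$, obtained by using fresh membership coins for repeated leaves.

Now $T=a^2Z^2$ and $n\le2a\sqrt Z$ give $Tb/n\ge abZ/2$. Also, $b\le\sqrt T$ gives $T/2\ge abZ/2$. Hence $Tu\ge abZ/2$, and by (12),
$$\mathbb EY'\ge\tfrac12ab\,Z^{4/5}\ge\max\{2bm,\,40\}.$$
Chebyshev's inequality yields $\Pr(Y'<bm)\le4/\mathbb EY'\le1/10$.

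*Conclusion.* With probability at least $1/2$, the event $E_j$ fails, no leaf repeats, and $Y\ge bm$. Consider such a run. If the policy builds at least $m$ times, it pays at least $bm$. Otherwise it never builds from hub $j$, so all $Y$ of these leaves are uncovered on arrival, and again it pays at least $bm$. Therefore
$$\frac{J_T(\pi)}{J_T^*}\ge\frac{bm/2}{4b}\ge\frac{a\log Z}{160}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* If $\sqrt T<e^{10}$, then $g\log(e\sqrt T/g)\le\sqrt T<e^{10}$, and the trivial bound $\mathcal R\ge1$ suffices. Otherwise apply Lemma 8 with $a=\min\{g,e^{-10}\sqrt T\}$. This choice satisfies $a\ge e^{-10}g$ and $2\log Z\ge1+\log(\sqrt T/g)$, which gives (1). ∎

### A.6 Proof of the Gate Bound

*Proof of Theorem 3.* Take two hubs, each with probability $1/4$, and $100T^2$ leaves that share probability $1/2$ equally. In instance $j\in\{1,2\}$:

- the tool built from hub $j$ covers every task;
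- the tool built from the other hub covers both hubs;
- the tool built from a leaf covers that leaf and hub $j$.

The generator is deterministic and symmetric. Patching until hub $j$ arrives and then building costs at most $b+3$ in expectation, so $J_T^*\le4b$.

Every tool covers hub $j$. A gated policy can therefore build from hub $j$ only as its first build. The two instances are indistinguishable before that build. Hence, for some $j$, the policy builds from hub $j$ in instance $j$ with probability at most $1/2$. When it does not, every leaf is uncovered on its first arrival.

At least $T/4$ distinct leaves arrive with probability at least $1-4/T-0.01\ge3/4$, by Chebyshev's inequality and the bound on repeated leaves. So with probability at least $1/4$, the policy pays at least $T/4$. This gives $J_T(\pi)\ge T/16$, which proves (2).

Finally, never building costs $T$, while $J_T^*\ge b$. ∎

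### A.7 Proofs for Section 5.4

*Proof of Corollary 4.* (a) At a probe from $y$, draw $\xi$ uniformly from $(0,1]$ and set $R=\{z:\hat K(z,y)\ge\xi\}$. Then $W(y,z)=\hat K(z,y)$, so (3) holds.

(b) The agent attaches an independent uniform level $\ell\in\{1,\dots,n\}$ to each arrival. Say that a tool with cost function $c$ covers $(y,\ell)$ if $c(y)<\ell/n$. This defines an instance of Section 3 on $\mathcal X\times\{1,\dots,n\}$.

Given $y$ and the library, the probability that $(y,\ell)$ is uncovered equals the least available cost of serving $y$. So the true expected cost of PP is at most its expected charge in the new instance, and Section A.4 bounds that charge. The optimal graded policy can also be run in the new instance, ignoring levels, at the same expected cost. The new optimum is therefore no larger than the graded one.

At a probe from $(y,\ell)$, use $R=\{(z,\ell'):c_y(z)<\ell/n\}$. Then
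$$W\big((y,\ell),(z,\ell')\big)=\Pr(c_y(z)<\ell/n),\qquad K\big((z,\ell'),(y,\ell)\big)=\Pr(c_z(y)<\ell/n).$$
The hypothesis gives (3). ∎

*Proof of Proposition 5.* For some $c>0$, it is NP-hard to approximate the minimum dominating set of an $n$-vertex graph within a factor $c\log n$. This follows from Raz and Safra (1997) by the standard reduction from set cover.

Given a graph with domination number $d$, let $\mu$ be uniform on its vertices, and let a build from $x$ cover the closed neighborhood of $x$. Set $b=n^2$ and $T=n^6$. Building from each vertex of a minimum dominating set at its first arrival shows that $J_T^*\le db+dn\le2db$.

Simulate a policy with ratio $\rho=o(\log T)$. With probability at least $1/2$, its cost is at most $4\rho db=O(n^3\log n)$. With probability $1-o(1)$, every vertex arrives at least $n^5/2$ times. When both events hold and $n$ is large, no vertex can remain uncovered at the end. The triggers then form a dominating set of size at most $4\rho d$. Repeating the simulation gives a randomized polynomial-time $o(\log n)$-approximation, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
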